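# Bounded Branch-and-Cut Trees for Random k-Cardinality Tree Problems with Large k

Claude

*Autonomous unpublished manuscript*

The k-Cardinality Tree problem asks for a lightest subtree with exactly k edges in a weighted graph. It is NP-hard, yet Branch-and-Cut with directed cuts solves instances with thousands of vertices and hardly branches.

We prove that on random graphs with large k the number of subproblems is bounded in probability, independently of the size of the graph. The model is $G(n,d/n)$ with independent uniform weights, and $k/n$ tends to a constant $\alpha$ below the relative size of the giant component. For edge weights we need $\alpha\ge 0.9$, and complete graphs are included. For vertex weights and constant $d$ we need $\alpha\ge\ln(3d^2)/(d-1)$, which approaches the whole range as $d$ grows. The algorithm uses best-bound search and branches on the oldest fractional vertex variable. With probability at least 0.65, every choice among these variables works and the relative root gap is $O(n^{-2})$.

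Both the formulation and the graph matter. On the same edge-weighted instances, variable branching with undirected cuts needs $2^{\Omega(n)}$ subproblems. On square grids with uniform edge weights, directed cuts leave a linear gap for every $\alpha\in(0,1)$, and vertex branching needs $2^{\Omega(n)}$ subproblems. Both lower bounds hold with high probability.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory; G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Average-case analysis, Branch-and-Cut, directed cuts, k-Cardinality tree, random graphs

## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of a graph $G=(V,E)$ on $n$ vertices, edge weights $w$, and an integer $k$. We seek a subtree with exactly $k$ edges and minimum weight. In the *node-weighted* variant (NKCT) the weights are on the vertices. The KCT is NP-hard [Ravi et al. 1996]. For nonnegative weights Garg [2005] gave a 2-approximation, which was recently improved [arXiv:2612.22839].

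Exact approaches began with Fischetti et al. [1994]. Chimani et al. [2009] introduced a directed cut formulation, DCut, and solved all instances of the standard benchmark library. On their sparse, dense and regular graphs, the algorithm needed fewer than ten subproblems on average, and the root gap fell quickly with $n$. They argued that undirected cuts should cause more branching, and they found grids harder than the other graphs. Worst-case studies of directed cut relaxations, such as that of Byrka et al. [2024] for Steiner trees, give constant-factor gaps and do not account for this behaviour.

Dey et al. [2023] proved that Branch-and-Bound needs only polynomially many subproblems on random packing programs with a fixed number of constraints. This line of work has been extended to Gaussian data [Borst et al. 2023] and to two-stage packing programs [Dey et al. 2026]. It relies on random numerical constraint matrices and does not cover connectivity constraints. For the subtour relaxation of the random Euclidean TSP, Frieze and Pegden [2017] obtained a nearly exponential lower bound. Random k-cardinality trees and Steiner trees have also been studied by the non-rigorous cavity method [Aldous 2005; Bayati et al. 2008].

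In this paper we prove that, in explicit ranges of $k/n$, Branch-and-Cut with DCut solves random instances with a *bounded* number of subproblems. We know of no earlier bound, even a polynomial one, for a cut formulation of an NP-hard tree problem on such instances. We also show that the number becomes exponential if we change either the formulation or the graph.

Section 2 states the results. In Section 3 we show that the relaxation splits into small pieces, coupled only by the cardinality constraint, and that this splitting survives branching. Section 4 bounds the number of subproblems under five deterministic conditions, which Section 5 verifies for random instances. Section 6 contains the lower bounds. We conclude with the cases that remain open.

## 2. DIRECTED CUTS ON RANDOM INSTANCES

### 2.1 The Formulation

Let $A$ contain both orientations of every edge. Add a root $r$ and the arcs $A_r=\{(r,v)\mid v\in V\}$. For the KCT put $c_{uv}=w_{uv}$ and $c_{rv}=0$. For the NKCT put $c_{uv}=c_{rv}=w_v$. The set $\delta^-(S)$ contains all arcs entering $S$, including root arcs. The DCut relaxation minimizes $c\cdot x$ over $x\ge0$ subject to

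$$
\begin{aligned}
x(A_r)&=1, &&&&(1)\\
x(\delta^-(v))&=y_v &&\forall v\in V, &&(2)\\
x(\delta^-(S))&\ge y_v &&\forall S\subseteq V,\ v\in S, &&(3)\\
y(V)&=k+1. &&&&(4)
\end{aligned}
$$

We write LP for its value and OPT for the integer optimum. By (2) and (3), $y_v$ is the maximum flow from $r$ to $v$ under the capacities $x$. In particular $y_v\le1$. Taking $S=\{u,v\}$ gives

$$x_{uv}+x_{vu}\le y_u. \tag{5}$$

By Edmonds [1967], a nonnegative vector with in-degree one at every non-root vertex and capacity at least one in every rooted cut is a convex combination of spanning arborescences. So a feasible point with integral $y$ is a convex combination of integer solutions with the same $y$, and it suffices to branch on $y$.

### 2.2 The Algorithm

A *subproblem* $F$ fixes $y=0$ on a set $F_0$ and $y=1$ on a set $F_1$. Its LP value is $\mathrm{val}(F)$. The algorithm separates (3) completely and obtains an arbitrary optimal solution. It uses no cuts beyond those implied by (1)–(4). If $y$ is integral, the subproblem is solved. We assume best-bound search, which branches only when $\mathrm{val}(F)\le\mathrm{OPT}$.

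Along a path of the Branch-and-Bound tree, the *stamp* of $v$ is the first depth at which $y_v$ is fractional. The *oldest-first rule* branches on a currently fractional variable of smallest stamp, breaking ties arbitrarily.

For the lower bounds we use only that every leaf of a finished tree is infeasible or has LP value at least OPT.

### 2.3 Results

Let $\theta(d)$ be the largest solution of $1-\theta=e^{-d\theta}$, with $\theta=1$ if $d\to\infty$. This is the limiting relative size of the largest component of $G(n,d/n)$. All weights are independent and uniform on $[0,1]$, and $k/n\to\alpha$. "Whp" means with probability tending to one. We consider two models:

- **(E)** The KCT on $G(n,d/n)$, where $d\le n$ is constant or tends to infinity, and $0.9\le\alpha<\theta(d)$.
- **(N)** The NKCT on $G(n,d/n)$, where $d>1$ is constant, and $\ln(3d^2)/(d-1)\le\alpha<\theta(d)$.

**THEOREM 2.1.** *In either model, for every $\varepsilon>0$ there is a constant $M$ such that the following holds for all large $n$.*

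*(a) With probability at least $1-\varepsilon$, the oldest-first rule generates at most $M$ subproblems, and $\mathrm{OPT}\le(1+M/n)\mathrm{LP}$.*

*(b) With probability at least $0.65$, every rule for choosing a fractional $y_v$ generates at most $M$ subproblems, and $\mathrm{OPT}\le(1+M/n^2)\mathrm{LP}$.*

Thus, for any $\omega(n)\to\infty$, the algorithm whp finds an optimal tree and proves its optimality by solving at most $\omega(n)$ relaxations.

The undirected formulation UCut\* of Chimani et al. [2009] has variables $z_e,y_v\in[0,1]$ and an edge of weight zero from $r$ to every vertex. It requires (4), total value one on the root edges, and $z(\delta(S))\ge y_v$ for $v\in S\subseteq V$.

**THEOREM 2.2.** *In model (E), whp every Branch-and-Bound tree for UCut\* that branches on single variables has $2^{\Omega(n)}$ leaves.*

**THEOREM 2.3.** *Consider the KCT on the $\sqrt n\times\sqrt n$ grid, with any $\alpha\in(0,1)$. Whp $\mathrm{OPT}-\mathrm{LP}=\Omega(n)$, and every Branch-and-Bound tree for DCut that branches on the variables $y_v$ has $2^{\Omega(n)}$ leaves.*

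## 3. POLYHEDRAL DECOMPOSITION

Sections 3 and 4 are deterministic. Weights are nonnegative, and $n$ is large in terms of all constants.

### 3.1 Core and Pieces

Fix a level $\lambda_0>0$. The *cheap subgraph* consists of the edges of weight at most $\lambda_0$ (KCT), or is induced by the vertices of weight at most $\lambda_0$ (NKCT). Its largest component is the *core* $K$. Let $c_K$ be the weight of a lightest spanning tree of $K$.

For $v\notin K$, let $D_v$ be the least cost of an arc from $K$ to $v$, or $\infty$ if there is none. An arc $(u,v)$ of $G-K$ is *dominated* if $c_{uv}\ge D_v$. This is a simple reduction test in the spirit of Duin and Volgenant [1989].

Let $H$ be a spanning subgraph of $G-K$ that contains every edge with an undominated orientation. Its components are the *pieces*. Let $Z$ be the union of the pieces that contain a cycle. The others are *tree pieces*.

For a piece $Q$, take both orientations of its $H$-edges. For each $v\in Q$ with $D_v<\infty$, add a *core arc* of cost $D_v$ from the contracted core to $v$. On these arcs, let $P_Q$ be the polytope given by $x\ge0$, $y\le1$, and (2), (3) within $Q$. Let $P_Q(F)$ be its face defined by the fixings $F$.

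A point of $P_Q$ is *$\mu$-optimal* if it minimizes $c\cdot x-\mu y(Q)$. The *size* of a point of $\prod_QP_Q$ is $|K|+\sum_Qy(Q)$.

We assume the following for constants $\gamma>0$ and $\lambda_0<\mu_1<\mu_2$, and a positive integer $L$.

- **(G1)** $|K|\ge\gamma n$, the cheap subgraph on $K$ has diameter at most $\sqrt n$, and all arcs of all $P_Q$ cost at most $n^{1/4}$.
- **(G2)** $\sum_Q|Q|^4\le Ln$ and $|Z|\le L$.
- **(G3)** Every choice of $\mu_1$-optimal points has size at most $k-\gamma n$. Every choice of $\mu_2$-optimal points has size at least $k+\gamma n$.

### 3.2 Two Known Tools

The first tool is a fractional form of a theorem of Lovász [1973]. The second is an easy case of known integrality results, cf. Goemans [1994]. We include the short proofs.

**LEMMA 3.1.** *Let $x\ge0$ satisfy (1), and let $y_v$ be the maximum flow from $r$ to $v$ under $x$. Then some $0\le x'\le x$ satisfies (1)–(3) together with $y$.*

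PROOF. We treat the vertices one at a time. For $v$, choose an acyclic maximum flow $f$ and a minimum cut $\delta^-(T)$ with $v\in T$. Obtain $x'$ by lowering $x$ to $f$ on $\delta^-(v)$. The flow saturates $\delta^-(T)$, which contains $(r,v)$, so these arcs are unchanged.

For $S\ni v$ we have $x'(\delta^-(S\cap T))\ge y_v=x'(\delta^-(T))$. Submodularity gives

$$x'(\delta^-(S))\ge x'(\delta^-(S\cup T))=x(\delta^-(S\cup T)).$$

Cuts with $v\notin S$ are unchanged. Hence all maximum flows are preserved, and (2) now holds at $v$. □

**LEMMA 3.2.** *For a tree piece $Q$, the polytope $P_Q$ is integral.*

PROOF. Given $(x,y)\in P_Q$, we define a random selection of arcs at each vertex $v$. With probability $1-y_v$ select nothing. Otherwise select one entering arc, where $a$ has total probability $x_a$. Then, for each neighbour $u$ with $a\ne(u,v)$, select $(v,u)$ with probability $x_{vu}/(y_v-x_{uv})$. This is at most one by (5).

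Seen from either end, an edge $uv$ is used in its two directions with probabilities $x_{uv}$ and $x_{vu}$, and never in both. Since $Q$ is a tree, these local distributions are the marginals of a joint distribution. Every outcome is an arborescence rooted at the core, and the mean is $(x,y)$. □

### 3.3 Decomposition of the Subproblems

The root is artificial, so the relaxation may mix trees that meet the core with trees that avoid it. We first rule this out.

**LEMMA 3.3.** *Let $F$ be feasible and fix no vertex of $K$, and let $\mu\in[\mu_1,\mu_2]$. Every minimizer of $c\cdot x-\mu y(V)$ subject to (1)–(3) and $F$ has $y=1$ on $K$.*

PROOF. Let $R$ be the component of $G-F_0$ containing $K$. An edge of $G-K$ belongs to $H$ if one of its ends has no neighbour in $K$. This has two consequences.

First, every other component of $G-F_0$ lies in one piece, and so has $O(n^{1/4})$ vertices. It contains no vertex of $F_1$, since it would then receive all root capacity, contradicting (4).

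Second, a path with fewest edges from $v\in R\setminus K$ to $K$ in $G-F_0$ stays in one piece until its last edge. By (G1) and (G2), every vertex of $R$ therefore reaches every vertex of $K$ within $R$ at cost $o(n)$.

We now modify the capacities of a minimizer and restore (2) by Lemma 3.1. All modifications respect $F$.

Let $m=\max_{v\in K}y_v$. If a cheap edge $uv$ in $K$ has $y_u=m>y_v$, add $m-y_v$ to $x_{uv}$. This raises the flow to $v$ to at least $m$ and improves the objective. Hence $y=m$ throughout $K$.

Suppose $m<1$. Fix $u\in K$ and a cheap spanning arborescence $B$ of $K$ rooted at $u$. A maximum flow to $u$ leaves some root arc $(r,v)$ unsaturated.

*Case $v\in R$.* Add a small $\eta>0$ along a $v$–$u$ path of cost $o(n)$, and along $B$. Every vertex of $K$ now has flow at least $m+\eta$. The objective changes by at most $\eta\,(o(n)-(\mu-\lambda_0)|K|)<0$.

*Case $v$ lies in another component $C$.* Let $\beta>0$ be the root capacity entering $C$, so that $y\le\beta$ on $C$. Delete all capacity on arcs with head in $C$, and add $\beta$ to $(r,u)$ and along $B$. The objective changes by at most $\beta\,(\mu|C|-(\mu-\lambda_0)|K|)<0$.

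Both cases contradict minimality. □

**LEMMA 3.4.** *Let $F$ be feasible and fix at most $\sqrt n$ vertices, none in $K$. Then $F$ has the same value and the same optimal vectors $y$ as*

$$\min\Big\{c_K+\sum_Qc\cdot x_Q\ \Big|\ (x_Q,y_Q)\in P_Q(F),\ \text{size}=k+1\Big\}, \tag{6}$$

*where $y=1$ on $K$. Moreover, for some $\mu\in[\mu_1,\mu_2]$, the optimal solutions of (6) minimize $c\cdot x-\mu y(Q)$ over every $P_Q(F)$.*

PROOF. A point of $\prod_QP_Q(F)$ extends to a solution of (1)–(3) at additional cost $c_K$. To do so, add a root arc into $K$ and a lightest spanning arborescence of $K$, and realize the core arcs by cheapest arcs from $K$.

Conversely, let $(x,y)$ satisfy (1)–(3) and $F$, with $y=1$ on $K$. We first move the root, cf. Goemans and Myung [1993]. Take an acyclic unit flow $f$ to some $u\in K$. It saturates all root arcs. Replace $x_{ij}$ by $x_{ij}-f_{ij}+f_{ji}$ on $A$, and put all root capacity on $(r,u)$. This preserves the in-degrees and the sums $x_{ij}+x_{ji}$, and hence the cost and all cut values.

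The arcs with head in $K$ now cost at least $c_K$. For the NKCT this follows from (2). For the KCT, let $0\le s\le\lambda_0$ and consider the components of $K$ under the edges of weight at most $s$. Each component not containing $u$ receives at least one unit on arcs of cost greater than $s$. The number of these components, integrated over $s$, is $c_K$.

For each $v\notin K$, move to its core arc all capacity that enters $v$ from $K$ or along an edge outside $H$. This does not raise the cost, and it lowers no cut within a piece. We obtain a point of $\prod_QP_Q(F)$ with the same $y$.

By Lemma 3.3, the two Lagrangian problems therefore have the same value and the same optimal $y$ for every $\mu\in[\mu_1,\mu_2]$. The pieces touched by $F$ contain $o(n)$ vertices. By (G3) and concavity of the Lagrangian value, some $\mu$ in this interval has a minimizer of size exactly $k+1$. For this $\mu$, the optima of either constrained problem are precisely its Lagrangian minimizers of that size. □

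In particular, no core vertex is fractional at depth at most $\sqrt n$.

## 4. BRANCH-AND-CUT ANALYSIS

### 4.1 Critical Pieces

Let $N(\mu)$ be the largest size of a choice of $\mu$-optimal points. It is nondecreasing and right-continuous. Put

$$\lambda=\min\{\mu\mid N(\mu)\ge k+1\}.$$

Then $\lambda\in[\mu_1,\mu_2]$, and some choice of $\lambda$-optimal points has size exactly $k+1$.

The *excess* of a point of $P_Q$ is the amount by which $c\cdot x-\lambda y(Q)$ exceeds its minimum over $P_Q$. The value of a feasible point of (6) is LP plus its total excess. Controlling branching through this quantity follows Dey et al. [2023].

A tree piece $Q$ is *$t$-critical* if $P_Q$ has two integer points with different $y$, both of excess at most $t|Q|/n$. Let $U(t)$ be the union of the $t$-critical pieces. Our last two assumptions are:

- **(G4)** For every integer $1\le j\le\sqrt n$, each of the intervals $[\lambda-Lj/n,\lambda)$ and $(\lambda,\lambda+Lj/n]$ contains $D_v$ for at least $j$ one-vertex pieces $\{v\}$.
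- **(G5)** $|U(t)|\le Lt^2$ for all $t\ge1$.

We treat $Z$ as a single piece, with the product polytope $P_Z$. Since $|Z|\le L$, only finitely many such polytopes occur. Their extreme points therefore have a common denominator $\Delta=\Delta(L)$.

Let $\zeta(F)$ be the least excess on $P_Z(F)$. A subproblem as in Lemma 3.4 is *$t$-tight* if

$$\mathrm{val}(F)\le\mathrm{LP}+\zeta(F)+t/n.$$

In its optimal solutions, the tree pieces have total excess at most $t/n$. Below, $h$, $s$ and $t$ are positive integer constants.

**LEMMA 4.1.** *Let $F$ be $t$-tight. In any optimal solution of (6), the part in each tree piece $Q$ is a convex combination of integer points of $P_Q(F)$ of excess at most $\Delta t|Q|/n$. Hence $y$ is integral outside $Z\cup U(\Delta t)$.*

PROOF. It suffices to consider extreme optimal solutions. The feasible set is a product of polytopes cut by one hyperplane. So all factors are at extreme points, except possibly one, which lies inside an edge whose ends have different sizes. For a tree piece at an extreme point, Lemma 3.2 gives the claim.

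Suppose the exceptional factor is a tree piece $Q$, at $(1-\tau)p^0+\tau p^1$ with $0<\tau<1$. The sizes of the integer points $p^0$ and $p^1$ differ by a nonzero integer of absolute value at most $|Q|$. All other factors have sizes in $\mathbb Z/\Delta$. Hence both $\tau$ and $1-\tau$ are at least $1/(\Delta|Q|)$. Since excess is affine and nonnegative, both $p^0$ and $p^1$ have excess at most $\Delta t|Q|/n$. □

### 4.2 Restoring the Cardinality

We repair solutions with items of small reduced cost, as Dyer and Frieze [1989] did for random knapsacks.

**LEMMA 4.2.** *Let $F$ fix at most $h$ vertices. Let $p\in\prod_QP_Q(F)$ have size within $s$ of $k+1$, and total excess at most $t/n$ on the tree pieces. By changing only unfixed one-vertex pieces, we can reach size $k+1$ at additional excess at most $sL(h+4Lt^2+2s)/n$. If $p$ is integral, the result can be chosen integral.*

PROOF. Suppose the size is too small, and put $j=h+4Lt^2+2s$. By (G4), at least $j$ one-vertex pieces have $D_v\in(\lambda,\lambda+Lj/n]$. By (G5), at least $2s$ of them are unfixed and not $2t$-critical. For these, $D_v-\lambda>2t/n$, and hence $y_v\le1/2$. Raising them supplies the missing size, at excess at most $Lj/n$ per unit. If $p$ is integral, we raise the required number from 0 to 1. The other case is symmetric. □

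**LEMMA 4.3.** *There is $t'=t'(L,h,t)$ such that the following holds for every $t$-tight $F$ of depth at most $h$.*

*(a) Every feasible child of $F$ is $t'$-tight.*

*(b) If the computed $y$ is integral on $Z$, then $\mathrm{OPT}\le\mathrm{LP}+\zeta(F)+t'/n$.*

PROOF. Take an optimal solution of (6) with the computed $y$.

(a) Suppose we branch on $v$ in a tree piece $Q$. Then $Q\subseteq U(\Delta t)$, so $|Q|\le L\Delta^2t^2$. For either value of $y_v$, Lemma 4.1 supplies an integer point of $P_Q(F)$ with that value and excess at most $\Delta t|Q|/n$. Substitute this point.

If $v\in Z$, substitute a point of least excess in the child's face of $P_Z$. This face is nonempty by Lemma 3.4. In both cases the size changes by a bounded amount, and Lemma 4.2 applies.

(b) By Edmonds' theorem, we can replace the part in $Z$ by an integer point with the same $y$ and no larger excess. In each tree piece, take a point of least excess from the convex combination of Lemma 4.1. The size changes by at most $|U(\Delta t)|$. Lemma 4.2 now gives the required integer solution. □

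### 4.3 The Number of Subproblems

The cyclic pieces may cause a root gap of constant order, much larger than $1/n$. The oldest-first rule ensures that they are dealt with early.

**THEOREM 4.4.** *Under (G1)–(G5) there is $M=M(L)$ such that the oldest-first rule generates at most $M$ subproblems, and*

$$\mathrm{OPT}-\mathrm{LP}\le\mu_2|Z|+M/n.$$

*If $Z=\emptyset$, the bound on the subproblems holds for every rule.*

PROOF. The root is 1-tight. By Lemma 4.3(a), there are constants $t_0\le t_1\le\cdots$ such that, for each fixed $h$, all feasible subproblems of depth $h$ are $t_h$-tight. By Lemma 4.1, at most $m_h=L+L\Delta^2t_h^2$ vertices have stamp at most $h$.

Call a subproblem *settled* if its computed $y$ is integral on $Z$. Follow any path from the root, and put $h_0=0$ and $h_{i+1}=h_i+m_{h_i}+1$.

Suppose the subproblems at depths $h_i+1,\dots,h_{i+1}$ are all unsettled and branched on. Then some vertex of $Z$ receives its stamp in this range. Otherwise each of them would have a fractional vertex of stamp at most $h_i$. The rule would then branch on $m_{h_i}+1$ distinct vertices of stamp at most $h_i$, which is impossible.

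Since $|Z|\le L$, by depth $h_{L+1}$ the path has ended or reached a settled subproblem $F$. In the latter case Lemma 4.3(b) gives $\mathrm{OPT}\le\mathrm{LP}+\zeta(F)+t'/n$, with $t'$ depending only on $L$.

The function $\zeta$ does not decrease along the path. So every descendant of $F$ with value at most OPT and depth at most $\sqrt n$ is $t'$-tight. All further branching takes place in $Z\cup U(\Delta t')$, and the path ends within $L+L\Delta^2t'^2$ more steps. The depth is thus bounded in terms of $L$. If $Z=\emptyset$, the root is settled and the rule plays no role.

For the gap, take a root optimum and replace its part in $Z$ by zero. That point has excess at most $\mu_2|Z|$. Then round and repair as in Lemma 4.3(b). □

## 5. PROBABILISTIC ANALYSIS

We use the following standard facts. If $c>1$ is constant, then whp $G(m,(c+o(1))/m)$ has one component with $(\theta(c)+o(1))m$ vertices, and all others have $O(\log m)$ vertices. The large component has diameter $O(\log m)$ [Chung and Lu 2001].

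### 5.1 Common Estimates

The first estimate uses the tree-graph method of Aizenman and Newman [1984].

**LEMMA 5.1.** *Let a graph on at most $n$ vertices have independent edges, with probabilities bounded by the entries of a symmetric matrix $\Pi\ge0$. Suppose that $\sum_{u,v}\Pi_{uv}^2\le0.85^2$ and $\Pi_{uv}\le g_ug_v/n$, where $g_v\ge1$ and $\sum_vg_v^4=O(n)$. Then its components satisfy $\mathbb E\sum_Q|Q|^4=O(n)$. The expected number of vertices in components with a cycle is $O(1)$, and the graph is acyclic with probability at least $0.657$.*

PROOF. Put $\rho=0.85$. The operator norm of $\Pi$ is at most $\rho$, and row $u$ has Euclidean norm $O(g_u/\sqrt n)$. Hence $(\Pi^m)_{uv}=O(\rho^mg_ug_v/n)$ for $m\ge1$, and

$$\sum_{m\ge1}(\Pi^m)_{uv}=O(g_ug_v/n).$$

Any four vertices of one component, not necessarily distinct, are joined by a tree consisting of $j\le5$ edge-disjoint paths with $j+1$ endpoints. Each endpoint lies on at most four of the paths. Summing over the endpoints and the finitely many shapes gives $O(n)$.

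A vertex in a cyclic component lies on a cycle or is joined to one by a path. The same count gives $O(\sum_ug_u^3/n)=O(1)$. Finally, the expected number of cycles is at most

$$\sum_{m\ge3}\frac{\operatorname{tr}\Pi^m}{2m}\le\sum_{m\ge3}\frac{\rho^m}{2m}<0.343.\qquad\square$$

**Observation 5.2.** *If $v\notin K$ is reachable from $K$ by arcs of cost less than $\mu$, then $y_v=1$ in every $\mu$-optimal point.*

Indeed, take the last arc of the path that is dominated or starts in $K$, and start instead with the core arc to its head. The new path lies in one piece. If $u$ were its first vertex with $y_u<1$, adding $1-y_u$ to the path arc entering $u$ would be feasible and improve the objective.

For (G4) and (G5) we must handle the dependence of $\lambda$ on all the weights. By the *weights of a piece* we mean its $H$-edge weights and its finite $D_v$ (KCT), or its vertex weights (NKCT). We use two separate ways of revealing part of the instance. For a constant $\Lambda$, each will have the stated property whp.

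- **(R1)** The revealed data determine $K$, the pieces and their arcs. Given these data, all weights of all pieces are independent, with densities at most $\Lambda$.
- **(R2)** The revealed data determine $K$, a set $W$ of $\Omega(n)$ one-vertex pieces, and all other pieces with their weights. Given these data, the $D_v$ for $v\in W$ are i.i.d., with density at least $1/\Lambda$ on a fixed interval $(\lambda_0,b]$, where $b>\mu_2$.

**LEMMA 5.3.** *Assume (R1) and (R2), that (G3) holds whp, and that $\sum_Q|Q|^4/n$ is bounded in probability. For every $\varepsilon>0$ there is $L$ such that (G4) and (G5) hold with probability at least $1-\varepsilon$ for large $n$.*

PROOF. Under (R2) we have $N(\mu)=N_0(\mu)+|\{v\in W\mid D_v\le\mu\}|$, with $N_0$ known. Moving one value $D_v$ to another point strictly on the same side of $\lambda$ leaves $\lambda$ unchanged. So, given $\lambda$ and the sides, the values on each side are independent samples from the distribution restricted to that side.

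Whp $\lambda\in[\mu_1,\mu_2]$, and both $(\lambda_0,\mu_1)$ and $(\mu_2,b]$ contain $\Omega(n)$ values. Each count in (G4) then dominates a binomial variable with mean $\Omega(Lj)$. For large $L$ it is below $j$ with probability $e^{-\Omega(Lj)}$. Summing over $j$ proves (G4), with a constant $L_1$ and arbitrarily small failure probability.

Now use (R1). For a tree piece $Q$, define $\lambda_Q$ like $\lambda$, but omit the contribution of $Q$ to $N$. It is conditionally independent of the weights of $Q$. By (G4) with $j=|Q|+1$,

$$0\le\lambda_Q-\lambda\le2L_1|Q|/n.$$

If $Q$ is $t$-critical, it therefore has two integer points with different $y$ that are within $\eta=3L_1t|Q|^2/n$ of being $\lambda_Q$-optimal.

We apply the isolation argument [Mulmuley et al. 1987; Beier and Vöcking 2006]. An integer point selects a subset of the at most $2|Q|$ weights, and its objective is the sum of $w_i-\lambda_Q$ over this subset. Different $y$ give different subsets. So, for some $i$, the best point with $i$ and the best point without $i$ differ by at most $\eta$. Given the other weights, this confines $w_i$ to an interval of length $2\eta$. The total probability is at most $4\Lambda|Q|\eta$.

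The conditional expectation of $|U(t)|$, restricted to the event (G4), is thus at most $12\Lambda L_1t\sum_Q|Q|^4/n$. This is $O(t)$ outside an event of arbitrarily small probability. Markov's inequality bounds the probability of $|U(2^i)|>L4^{i-1}$ by $O(2^{-i}/L)$. Summing over $i\ge1$ and using monotonicity of $U$ proves (G5). □

### 5.2 Edge Weights

Scaling the weights changes nothing. So we give the edges of the complete graph independent uniform weights on $[0,n]$, and let $G$ consist of those of weight at most $d$.

Put $\lambda_0=2$. Whp $|K|=(1-q+o(1))n$, where $q=e^{-2(1-q)}=0.20318\ldots$. Condition on $K$. Since $|K|>n/2$, the edges with both ends outside $K$ remain unconditioned. The edges leaving $K$ are independent and uniform on $(2,n]$.

In this subsection we compute $D_v$ in the complete graph. A value above $d$ means that $v$ has no core arc, and this convention does not change which arcs of $G$ are dominated. The variables $D_v-2$ are i.i.d., have uniformly exponential tails, and converge to the exponential distribution of rate $1-q$. Whp all are $O(\log n)$.

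Partition $[0,d]$ into *cells*: intervals closed on the right, of length between $0.005$ and $0.01$, with $2$ as an endpoint. Let $(d,n]$ be one more cell. We put an edge $uv$ of $G-K$ into $H$ unless its cell is strictly higher than those of both $D_u$ and $D_v$. Then $H$ contains all required edges, and its edges satisfy $w_{uv}\le\max(D_u,D_v)+0.01$. Condition (G1) follows.

*Sizes of the pieces.* Given the $D_v$, apply Lemma 5.1 with $\Pi_{uv}=(\max(D_u,D_v)+0.01)/n$ and $g_v=D_v$. The maximum of two independent standard exponentials has mean $3/2$ and variance $5/4$. By the law of large numbers,

$$\sum_{u,v}\Pi_{uv}^2\to q^2\left[\Big(2.01+\frac{1.5}{1-q}\Big)^2+\frac{1.25}{(1-q)^2}\right]<0.71<0.85^2.$$

*Condition (G3).* Put $\mu_1=2+\eta$. Call $v\notin K$ *idle* if $D_v>\mu_1$ and $w_{uv}>\max(D_u,\mu_1)$ for all other $u\notin K$. A $\mu_1$-optimal point uses no arc leaving an idle vertex, because the corresponding core arc is strictly cheaper. All arcs entering it cost more than $\mu_1$, so $y_v=0$.

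Given the $D_u$, the edge conditions at $v$ have probability $\exp(-\sum_u\max(D_u,\mu_1)/n+o(1))$. The conditions at two vertices share only one edge, so Chebyshev's inequality shows that the idle fraction converges in probability. As $\eta\to0$, its limit tends to

$$q\exp\Big(-2q-\frac q{1-q}\Big)=\exp\Big(-2-\frac q{1-q}\Big)>0.104.$$

For small $\eta$, every $\mu_1$-optimal choice therefore has size at most $0.896n$ whp.

Next choose constants $b'<\mu_2<b<d$ with $\theta(b')>\alpha$. Whp the giant component at level $b'$ contains $K$. By Observation 5.2, every $\mu_2$-optimal choice selects all of it. This proves (G3).

*Property (R1).* Reveal $K$, the cell of each $D_v$, and the cell of each edge outside $K$. The weights remain independent. Since all $D_v$ are $O(\log n)$ whp, their conditional densities are bounded.

*Property (R2).* Let $W$ consist of the $v\notin K$ with $D_v\le b$ and $w_{uv}>\max(b,D_u)+0.01$ for all other $u\notin K$. These are one-vertex pieces, and the preceding second-moment argument gives $|W|=\Omega(n)$ whp.

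Reveal $K$, all edge weights outside $K$, and all values $\max(b,D_u)$. This determines $W$. Then reveal $D_u$ for $u\notin W$. The remaining values are independent copies of $D_v$ conditioned on $D_v\le b$, as required.

### 5.3 Vertex Weights

Put $\phi=1/(3d^2)$ and $\lambda_0=\ln(1/\phi)/(d(1-\phi))$. Then

$$\lambda_0(1+\sqrt\phi)=\frac{\ln(3d^2)}{d-1/\sqrt3}<\alpha. \tag{7}$$

Since $\theta(d\lambda_0)=1-\phi$, whp $|K|=(\lambda_0(1-\phi)+o(1))n$, and (G1) holds. Condition on the set of cheap vertices and on $K$. As $K$ contains more than half of the cheap vertices, the edges outside $K$ remain unconditioned. So do the edges from $K$ to expensive vertices.

Call $v\notin K$ *far* if it has no neighbour in $K$. Every cheap vertex outside $K$ is far. An expensive vertex is far with probability $e^{-d\lambda_0(1-\phi)}+o(1)=\phi+o(1)$. Hence whp there are $(\phi+o(1))n$ far vertices.

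An arc entering a vertex that is not far is dominated. So let $H$ consist of the edges with a far end. Given the far vertices, Lemma 5.1 applies with $\Pi_{uv}=d/n$ for such pairs and zero otherwise, because

$$\sum_{u,v}\Pi_{uv}^2\le2\phi d^2+o(1)=2/3+o(1).$$

*Condition (G3).* Put $\mu_1=\lambda_0+\eta$. Zero belongs to every $P_Q$, so a $\mu_1$-optimal choice satisfies $\sum_{v\notin K}(w_v-\mu_1)y_v\le0$. Whp the cheap vertices contribute at least $-(\lambda_0\phi(\lambda_0/2+\eta)+o(1))n$ to this sum. If the expensive vertices have total $y$-value $\beta n$, they contribute at least $(\beta^2/2-\eta\beta-o(1))n$. Therefore

$$\beta^2\le\lambda_0^2\phi+O(\eta)+o(1).$$

The size is at most $(\lambda_0+\beta+o(1))n$. By (7) this is $k-\Omega(n)$ for small $\eta$.

For the other bound, choose $b'<\mu_2<1$ with $b'\theta(b'd)>\alpha$. Whp the giant component on the vertices of weight at most $b'$ contains $K$, and Observation 5.2 applies.

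*Properties (R1) and (R2).* For (R1), reveal the graph and the set of cheap vertices. For (R2), let $W$ consist of the expensive vertices that are adjacent to $K$ and to no far vertex. Whp $|W|=((1-\lambda_0)(1-\phi)e^{-d\phi}+o(1))n$. Reveal in addition all weights outside $W$. The values $D_v=w_v$ for $v\in W$ are then i.i.d. uniform on $(\lambda_0,1]$.

PROOF OF THEOREM 2.1. In both models, (G1) and (G3) hold whp. By Lemma 5.1, Markov's inequality and Lemma 5.3, the other three conditions hold with probability arbitrarily close to one for large constant $L$. Also, LP is at least the sum of the $k$ smallest weights, which is $\Omega(n)$ whp in our scaling. Theorem 4.4 gives (a).

By Lemma 5.1, $Z=\emptyset$ with probability at least $0.657-o(1)$. Allowing failure probability $0.005$ for (G1)–(G5) gives (b). □

## 6. EXPONENTIAL LOWER BOUNDS

### 6.1 Undirected Cuts (UCut)

PROOF OF THEOREM 2.2. We use the notation of Section 5.2. Fix $0<\eta'<\min(0.005,\mu_1-2)$. A *twin* is a two-vertex piece $\{u,v\}$ with $D_u,D_v,w_{uv}\in(2,2+\eta']$. Its three edges are $uv$ and the two cheapest edges to the core.

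A pair satisfies the three weight conditions with probability $\Omega(1/n)$, and then has no further $H$-edge with probability bounded away from zero. Given the $D_v$, these events are asymptotically independent for disjoint pairs, and they are exclusive for overlapping pairs. So whp there are $\Omega(n)$ twins.

Assume (G1)–(G5), which have probability arbitrarily close to one. By Theorem 4.4, some optimal tree is an integer optimum of (6) for a subproblem of bounded depth. By Lemma 3.4, this tree selects both vertices of every twin untouched by the fixings. Let $m=\Omega(n)$ be the number of these twins.

In each of them we may use any two of the three edges. This gives $3^m$ feasible trees, all of weight at most $\mathrm{OPT}+0.005m$. UCut\* also permits the value $1/2$ on all three edges. This saves at least $4-1.5(2+\eta')>0.99$ per twin.

Each of the $3^m$ trees is consistent with some leaf. That leaf must fix an edge variable in at least $m/2$ twins. Otherwise we could halve the remaining twins, and its LP value would be below OPT. The leaf is therefore consistent with at most a fraction $(2/3)^{m/2}$ of the trees. Hence there are at least $(3/2)^{m/2}$ leaves. □

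### 6.2 Grid Graphs

Like Frieze and Pegden [2017], we use many copies of a local configuration. Here we must also show that the tree visits these copies, since it need not span the graph.

Let $I(\mu)$ be the minimum of $\sum_{e\in T}(w_e-\mu)$ over all subtrees $T$, including single vertices, and let $T_\mu$ attain it. Let $J(\mu)$ be the minimum of $c\cdot x-\mu x(A)$ subject to (1)–(3). Then $J\le I\le0$.

Both functions have slopes in $[-n,0]$ and change by at most one when one weight changes. By the bounded differences inequality [McDiarmid 1989] and a union bound over a fine mesh, whp both are within $o(n)$ of their means, uniformly on $[0,1]$.

**LEMMA 6.1.** *For every $s\in(0,1/2)$ there is $\kappa_1>0$ such that the following holds for large $n$. If $\mu\in[s,1-s]$ and $\mathbb E|V(T_\mu)|\ge sn$, then $\mathbb E[I(\mu)-J(\mu)]\ge\kappa_1n$.*

PROOF. Tile all but $o(n)$ vertices by $\ell\times\ell$ boxes, where $\ell$ is a large constant. In the middle of each box $B$, choose local coordinates and a set $X$ of nine vertices:

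- three *terminals* $(0,0),(2,0),(1,1)$;
- three *connectors* $(1,0),(2,1),(0,1)$, which alternate with the terminals on the boundary cycle of a $3\times2$ block;
- three vertices $(-1,0),(3,0),(1,2)$, joined to the terminals by *pendant edges*.

The three *stems* join the connectors to $(1,-1),(3,1),(-1,1)$, respectively. Give the nominal value $2$ to the cycle edges and stems, $-20$ to the pendant edges, and $100$ to all other edges meeting $X$.

Put $\sigma=s/200$. Call $B$ *special* if $(w_e-\mu)/\sigma$ is within $1/40$ of the nominal value for every edge meeting $X$, and all other edges of $B$ weigh at most $s/(2\ell^2)$. This has a probability $p>0$ that does not depend on $\mu$. A special box has total edge weight at most 37.

*Many special boxes are visited.* Let $\Phi_B$ be the best objective value of a tree avoiding $B$, minus the best value of a tree meeting $B$ when the weights in $B$ are set to zero. This variable is independent of the weights in $B$.

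Suppose $T_\mu$ meets $B$. Extend it to all of $B$, and set the weights in $B$ to zero. Each added vertex gains $\mu$. Each interior vertex of $B$ already in the tree, except possibly its root, gains the weight of its parent edge. Hence

$$\Phi_B\ge\sum_{v\text{ interior to }B}\min\big(s,\min_{e\ni v}w_e\big)-1.$$

For large $\ell$, the right side exceeds 47 with probability at least $1-s/4$. The tree $T_\mu$ meets at least $(s-o(1))n/\ell^2$ boxes in expectation. So at least $sn/(2\ell^2)$ boxes have $\Phi_B>47$ in expectation. By independence, the expected number of special boxes with $\Phi_B>47$ is at least $psn/(2\ell^2)$.

For such a box, $T_\mu$ beats every tree avoiding $B$ by more than 10. It therefore meets $B$ and is not contained in $X$. Since $B\setminus X$ is connected by edges lighter than $\mu$, the tree contains all of $B\setminus X$.

Moreover, $T_\mu$ is a minimum spanning tree of its vertex set, and the edges meeting $X$ are heavier than those within $B\setminus X$. So its paths between vertices of $B\setminus X$ avoid $X$. If we root $T_\mu$ outside all the sets $X$, no arc leaves this $X$.

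*Each visit creates a gap.* The tree arcs with head in $X$ have total nominal value at least $-50$. This is clear if an edge of value 100 is used or a pendant edge is missing. Otherwise all three terminals and at least two connectors are selected, which gives at least $10-60$.

Replace these arcs as follows. Put $1/2$ on each stem, $1/2$ on each cycle arc from a connector to a terminal, and $1$ on each pendant arc. The connectors get $y=1/2$, and the other six vertices get $y=1$. This satisfies (1)–(3) and has nominal value $3+6-60=-51$.

Both solutions use at most nine units of arcs, so the actual saving is at least $\sigma(1-18/40)>\sigma/2$. The replacements in different boxes are compatible. We can take $\kappa_1=ps\sigma/(4\ell^2)$. □

PROOF OF THEOREM 2.3. *The gap.* Choose $0<s\le\alpha/2$ so small that whp any $k$ edges weigh at least $3sn$, and any $n-1-k$ edges satisfy $\sum(1-w_e)\ge4sn$. Put $\eta=\min(s,\kappa_1/4)$ and $\kappa=\eta\alpha/4$.

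Let $T$ be an optimal tree. By duality, $\mathrm{LP}=J(\lambda)+\lambda k$ for some $\lambda$. Suppose that

$$\mathrm{OPT}-\mathrm{LP}=[w(T)-\lambda k-I(\lambda)]+[I(\lambda)-J(\lambda)]\le\kappa n. \tag{8}$$

Both brackets are nonnegative. If $\lambda<s$, comparison with a single vertex makes the first at least $2sn$. If $\lambda>1-2s$, comparison with a spanning tree containing $T$ does the same. Hence $\mu=\lambda+\eta$ lies in $[s,1-s]$.

Evaluating $T$ at $\mu$ gives $I(\mu-\eta)-I(\mu)\ge\eta k-\kappa n$. By uniform concentration, the mean of $I$ drops by at least $\eta\alpha n/2$ between these two arguments. For every deterministic $\mu$, that drop is at most $\eta\,\mathbb E|V(T_\mu)|$. So our $\mu$ belongs to the deterministic set of values to which Lemma 6.1 applies. Concentration now gives

$$I(\lambda)-J(\lambda)\ge I(\mu)-J(\mu)-\eta n\ge\kappa_1n/2,$$

contradicting (8). Thus whp $\mathrm{OPT}-\mathrm{LP}>\kappa n$.

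*The number of leaves.* Let $\varepsilon$ be a small constant. Suppose $F$ fixes at most $\varepsilon n$ vertices, and those in $F_0$ have pairwise $\ell_\infty$-distance at least three. We claim that

$$\mathrm{val}(F)\le\mathrm{LP}+O(\sqrt\varepsilon\,n).$$

Take the first column and every $\lceil\varepsilon^{-1/2}\rceil$-th row. Join every fixed vertex vertically to a nearest chosen row. Add the ring of at most eight vertices around each vertex of $F_0$, and delete $F_0$. The result is connected and has $O(\sqrt\varepsilon\,n)$ vertices. Let $Y$ be a spanning tree of it.

Start from a root optimum. Move the root capacity entering $F_0$ to $Y$, and delete all other capacity at $F_0$. Add capacity one on both orientations of $Y$. For each root arc $(r,v)$, add its capacity along a path of length $O(\varepsilon^{-1/2})$ from $v$ to $Y$ that avoids $F_0$.

Now every subset of $V\setminus F_0$ that meets $Y$ has entering capacity at least one. A subset that avoids $Y$ has no neighbour in $F_0$, so it has lost no capacity. Lemma 3.1 gives a solution of (1)–(3) and $F$. It costs at most $\mathrm{LP}+O(\sqrt\varepsilon\,n)$, and its value $y(V)=x(A)+1$ is within $O(\sqrt\varepsilon\,n)$ of $k+1$.

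To restore (4), mix this solution with $Y$ or with a spanning tree of $G-F_0$, using a coefficient $O(\sqrt\varepsilon)$. This proves the claim. For small $\varepsilon$, no such $F$ can be a leaf.

Now descend $\lfloor\varepsilon n\rfloor$ levels from the root. If the branching vertex is within distance two of an earlier zero, follow only the child $y_v=1$. Otherwise follow both children. Each zero forces at most 24 later steps, so every path has at least $\lfloor\varepsilon n\rfloor/25$ free steps. The tree therefore has at least $2^{\lfloor\varepsilon n\rfloor/25}$ leaves. □

## 7. CONCLUSION

On random graphs with sufficiently large $k$, directed cuts leave only a bounded amount of branching, however large the instance is. For edge weights, their advantage over undirected cuts is the difference between a bounded and an exponential search tree. On grids, short cycles create a linear number of local gaps, and directed cuts also need exponential search.

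Our results have three limitations. The edge-weighted upper bound covers only $\alpha\ge0.9$, although the experiments also show small search trees for much smaller $k$. The constants are not suited to predicting running times at benchmark sizes. We also treat $G(n,d/n)$, whereas several benchmark sets consist of regular graphs.

The value 0.9 comes from our simple domination test. Stronger tests should lower it, but the method needs a giant component of edges lighter than the Lagrange multiplier. It remains open whether bounded search trees persist below that point, and whether strong branching can replace the oldest-first rule in Theorem 2.1(a).
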